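# Minimax Optimal Fast Rates for Multi-Task and Meta-Learning with Arbitrary Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately related classification tasks can be learned when their training sets differ in size. For any hypothesis family, we construct a learner whose excess risk is bounded by an explicit function of the sample sizes, the task weights, the per-task noise levels, the confidence, and the VC dimensions of the family. The bound has no extra logarithmic factors, and the learner needs to know neither the noise levels nor the confidence. For binary labels we prove a lower bound of the same form. It matches up to constants for regular families, which include linear representations and attain every possible growth of the dimensions. For all other nondegenerate families it matches up to one logarithm. We obtain the corresponding rates for meta-learning with an arbitrary distribution of sample sizes. We also show that, for general model classes, unequal sample sizes break the classical equivalence between noise-free and noisy learnability.

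## 1 Introduction

Multi-task learning (MTL) fits models for several related tasks together, so that their common structure has to be learned only once. Meta-learning carries this structure over to tasks that arrive later. In applications, tasks rarely contribute equal amounts of data: a few clients hold large datasets, while most hold small ones. Tasks also differ in how well they can be solved at all.

For a single binary task, the best achievable excess risk is now known. It interpolates between a fast rate for noise-free data and a standard rate for noisy data (Mathiasen et al., 2026). For MTL, the known characterization by VC dimension concerns the *balanced* setting, in which all training sets have the same size (Baxter, 2000; Aliakbarpour et al., 2024).

Zakerinia and Lampert (2025) showed that the usual proofs of fast rates break down in the *unbalanced* setting, and they gave the first fast-rate PAC-Bayesian bounds for it. They noted that the PAC literature has a similar gap, since its fast rates depend on the smallest sample size (Yousefi et al., 2018). They also asked whether more explicit fast-rate bounds exist. Behind this lies a more basic question: **what is the best rate that any learner can achieve from unbalanced tasks?**

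We answer this question for classification. The rate is the value of an allocation problem. An adversary distributes dimensions among the tasks, and **each set of $k$ tasks can receive at most the VC dimension of the $k$-task problem**. Every task then pays the single-task rate for its share, at its own sample size and noise level.

In summary, our main contributions are **matching upper and lower bounds for unbalanced multi-task learning and meta-learning**, for the task-centric risk, the sample-centric risk, and every other weighting. We also exhibit an effect that has no balanced counterpart: a model class can be learnable to vanishing risk without noise, yet force constant risk under vanishing noise.

## 2 Background

**Multi-task learning.** There are $n$ distributions $D_1,\dots,D_n$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. The learner receives $m_i\ge1$ examples from $D_i$, all independent, and we put $M=\sum_i m_i$. It returns stochastic classifiers $Q=(Q_1,\dots,Q_n)$, which map inputs to distributions over labels. Let $\mathcal R_i(Q_i)$ be the probability of an error under $D_i$. Given weights $w_i>0$, the objective is

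$$\mathcal R^w(Q)=\sum_i w_i\mathcal R_i(Q_i).$$

Following Zakerinia and Lampert, we call $w_i=1/n$ *task-centric* and $w_i=m_i/M$ *sample-centric*. We make the usual measurability assumptions. The letter $C$ denotes universal constants, which may change between occurrences.

**Hypothesis families.** We model relatedness as in Baxter (2000). A *family* $\mathbb H$ is a collection of sets of classifiers. For example, each $H\in\mathbb H$ may consist of all heads on top of one representation. The learner competes with $\mathcal F_n$, where $\mathcal F_k=\bigcup_{H\in\mathbb H}H^k$. Its own output need not belong to this class.

A *table* consists of $k$ rows, each a finite and possibly empty list of examples. A $k$-tuple of classifiers is evaluated by applying its $j$-th member to row $j$. A class of tuples *shatters* the table if every subset of the entries is the set of errors of some tuple. For binary labels, this means that all labelings of the inputs are realized.

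Let $d(k)$ be the largest number of entries in a $k$-row table shattered by $\mathcal F_k$. This function is nondecreasing and subadditive. We assume $k\le d(k)<\infty$ for the numbers of tasks considered. The first inequality holds as soon as some $H$ has two members.

**Known rates.** The single-task benchmark is the following.

**Theorem 2.1** (Mathiasen et al., 2026). *For a binary class of VC dimension $d\ge1$ with best risk $L$, and $\delta\le1/2$, some learner has excess risk at most*

$$C\left(\sqrt{\frac{L(d+\log(1/\delta))}{m}}+\frac{d+\log(1/\delta)}{m}\right)$$

*from $m$ examples, with probability at least $1-\delta$.*

For balanced binary MTL, Aliakbarpour et al. (2024) show that $d(n)$ governs the noise-free and the fully agnostic sample complexity. For unbalanced tasks and bounded losses, Zakerinia and Lampert (2025) prove that, with probability at least $1-\delta$ and for all posteriors,

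$$\sum_i m_i\,\mathrm{kl}(\widehat{\mathcal R}_i\,|\,\mathcal R_i)\le \mathrm{KL}+\log\frac1\delta+\sum_i\log(2\sqrt{m_i}).\tag{1}$$

Here $\widehat{\mathcal R}_i$ are the training risks, $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{KL}$ is the divergence of the joint posterior from the joint prior. Inequality (1) constrains only the total over all tasks, and it has no matching lower bound.

Other sharp results address different questions. Hanneke and Kpotufe (2022) study one target task that shares its optimal classifier with the sources. Cai et al. (2026) study estimation of a shared subspace, and list unequal sample sizes as an open direction.

## 3 Unbalanced multi-task learning

We first show why the single-task theory does not transfer directly. We then state the upper and lower bounds and evaluate them in a common special case. All proofs are in the appendix.

### 3.1 Noise-free learnability does not imply noisy learnability

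Let $\mathcal F$ be any class of $n$-tuples of binary classifiers. The natural weighted version of its VC dimension is

$$W=\max\Big\{\sum_i \frac{w_ib_i}{m_i}:\ \mathcal F\text{ shatters a table with row lengths }b_i\le m_i\Big\}.$$

**Proposition 3.1.**

*(a) Some learner satisfies $\mathbb E\,\mathcal R^w(Q)\le W$ whenever a member of $\mathcal F$ has zero risk. If $\mathcal F=\mathcal F_n$ for a family with $d(n)\ge2n$, no learner guarantees less than $W/C$.*

*(b) For every $n\ge2$ and task-centric weights, there are a class $\mathcal F$ and sample sizes with $W\le3/n$ and the following property. Every learner has expected risk at least $1/8$ on some distributions for which a member of $\mathcal F$ has risk at most $1/n$ on every task.*

**Discussion.** Part (b) is impossible for balanced tasks, where uniform convergence bounds the excess risk by $C\sqrt W$. In the example, the exact labels of a large task restrict the classifiers of all smaller tasks, and a little noise destroys this information. A general bound for noisy tasks therefore needs more than the best single shattered table. We will constrain every subset of tasks separately.

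### 3.2 A fast-rate upper bound

For noise levels $L\in[0,1]^n$ and a positive function $\beta$, define

$$\Psi_\beta(L)=\max\left\{\sum_{i=1}^n w_i\left(\sqrt{\frac{L_ib_i}{m_i}}+\frac{b_i}{m_i}\right):\ 0\le b_i\le m_i,\ \ \sum_{i\in I}b_i\le\beta(|I|)\text{ for all }\emptyset\ne I\subseteq[n]\right\}.$$

A number in the subscript stands for a constant function.

**Theorem 3.2.** *For every family, all sample sizes and all weights, there is a learner with the following property. Fix any distributions, any $f\in\mathcal F_n$ and any $\delta\le1/2$, and put $L_i=\mathcal R_i(f_i)$. With probability at least $1-\delta$ over the data and the learner's randomness,*

$$\mathcal R^w(Q)\le\mathcal R^w(f)+C\left(\Psi_d(L)+\Psi_{\log(1/\delta)}(L)\right).$$

*The learner depends on neither $L$ nor $\delta$.*

**Discussion.** For $n=1$ this gives the rate of Theorem 2.1 with a stochastic classifier. Our proof does not use that theorem. For $n>1$ the learner adapts to the whole vector of noise levels, which is new even for balanced tasks.

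The proof builds a leave-one-out predictor in stages. Its main step corrects a reference predictor, and pays a Rademacher complexity only on the points where the reference is wrong. The reference must therefore have few errors on every subset of tasks at once. We obtain it by aggregating one specialist for each subset of tasks with comparable $w_i/m_i$. A polymatroid identity then sums the different scales without a logarithmic loss.

Several ingredients come from earlier work. Fitting on a random half and conditioning on the held-out point is used by Mathiasen et al. (2026). Our correction uses a control variate of the kind found in prediction-powered inference (Angelopoulos et al., 2023). The specialist update follows Blum (1997), and Tosh and Hsu (2022) use specialists for multi-group learning. The passage to high probability adapts the forward and backward martingales of Aden-Ali et al. (2023), with variance control as in Mathiasen et al.

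### 3.3 Matching lower bounds

Now let $\mathcal Y=\{0,1\}$. We call a family *$\kappa$-regular for $n$ tasks* if $\mathcal F_n$ shatters a table with row lengths $q_1\ge\dots\ge q_n\ge2$ such that

$$d(k)\le\kappa\,(q_1+\dots+q_k)\qquad\text{for all }k\le n.$$

Thus a single table witnesses all the dimensions, up to the factor $\kappa$.

**Theorem 3.3.** *Assume $d(k)\ge2k$ for $k\le n$. Fix sample sizes, weights, $L\in[0,1]^n$ and $\delta\le1/16$. For every learner there are distributions and $f\in\mathcal F_n$, with each $f_i$ Bayes optimal and $\mathcal R_i(f_i)\le L_i$, such that with probability at least $\delta$,*

$$\mathcal R^w(Q)\ge\mathcal R^w(f)+\frac1C\left(\frac{\Psi_d(L)}{K}+\Psi_{\log(1/\delta)}(L)\right).$$

*One may take:*

1. *$K=\kappa$ if the family is $\kappa$-regular;*
2. *$K=\log(2n)$ for every family;*
3. *$K=\log(4/\Psi_d(L))$ for every family, if the weights are task-centric.*

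The assumption $d(k)\ge2k$ holds for regular families, and whenever some $H$ has VC dimension at least two.

**Lemma 3.4.**

*(a) For $1\le s\le N$, affine halfspaces on top of a shared linear map $\mathbb R^N\to\mathbb R^s$ form a $C$-regular family for every $n$.*

*(b) For every family and every $n$, there is a $3/2$-regular family whose dimensions satisfy $d(k)\le d'(k)\le6d(k)$ for $k\le n$.*

**Discussion.** By (a), Theorems 3.2 and 3.3 give the minimax rate of linear representation learning up to universal constants, for all sample sizes, weights and noise levels. By (b), no bound that depends on the family only through its dimensions can improve Theorem 3.2 by more than a constant factor.

### 3.4 The rate in closed form

Suppose the shared part of a model is described by $d_s$ bits and each task-specific part by $d_t$ bits. Then $d(k)\le d_s+kd_t$, and the allocation problem can be solved directly.

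**Corollary 3.5.** *Let $\beta(k)=d_s+kd_t$ and $\Delta=d_s+\log(1/\delta)$. Then $\Psi_\beta(L)+\Psi_{\log(1/\delta)}(L)$ is at most $C$ times*

$$\sum_i w_i\left(\sqrt{\frac{L_id_t}{m_i}}+\frac{d_t}{m_i}\right)+\sqrt{\Delta\sum_i\frac{w_i^2L_i}{m_i}}+\Delta\max_i\frac{w_i}{m_i}.$$

*It is at least $1/C$ times this expression if $m_{\min}=\min_i m_i\ge\max\{\Delta,d_t\}$.*

**Discussion.** Take a common noise level $L$, and let $m_{\rm h}$ be the harmonic mean of the sample sizes. The two rates become

$$\text{task-centric:}\qquad\frac1n\sum_i\sqrt{\frac{Ld_t}{m_i}}+\frac{d_t}{m_{\rm h}}+\sqrt{\frac{L\Delta}{n\,m_{\rm h}}}+\frac{\Delta}{n\,m_{\min}},$$

$$\text{sample-centric:}\qquad\frac1M\sum_i\sqrt{Ld_tm_i}+\frac{nd_t}{M}+\sqrt{\frac{L\Delta}{M}}+\frac{\Delta}{M}.$$

In the task-centric fast rate, the harmonic mean governs the task-specific complexity. The smallest sample size governs only the shared complexity and the confidence, and there it is unavoidable.

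The gain over a single total constraint can be a factor of $n$. Let $m_1=n$ and $m_i=n^2$ otherwise, with no noise and constant $d_s,d_t,\delta$. Even at zero training error, (1) allows $\mathcal R_1=1/2$, so its task-centric guarantee is at least $1/(2n)$. Theorem 3.2 gives $O(1/n^2)$.

## 4 Meta-learning with unbalanced tasks

Let $\nu$ be any distribution of pairs $(m,L)$. An *environment of type $\nu$* generates tuples $(D,m,L,h)$ such that $(m,L)\sim\nu$, the classifier $h$ lies in one fixed $H\in\mathbb H$, and $\mathcal R_D(h)\le L$. In particular, sample size and difficulty may be dependent.

A meta-learner sees the datasets of $n$ independent tasks and returns an algorithm $A$. This algorithm is run on a dataset $S\sim D^m$ from a new task. For a bounded positive function $\omega$, the expected excess risk is

$$\mathcal E=\mathbb E\big[\omega(m)\big(\mathcal R_D(A(S))-\mathcal R_D(h)\big)\big].$$

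The choices $\omega=1$ and $\omega(m)=m/m_{\max}$ give the two objectives of Zakerinia and Lampert. Let $\overline\Psi$ be the expectation of $\Psi_d(L)$ for $n+1$ independent pairs $(m_i,L_i)\sim\nu$, with weights $w_i=\omega(m_i)/(n+1)$.

**Theorem 4.1.** *There is a meta-learner, not depending on $\nu$, with $\mathcal E\le C\overline\Psi$ in every environment of type $\nu$.*

*Conversely, let the labels be binary and $d(k)\ge2k$ for $k\le n+1$. Then every meta-learner has $\mathcal E\ge\overline\Psi/(CK)$ in some environment of type $\nu$. One may take $K=\kappa$ if the family is $\kappa$-regular for $n+1$ tasks, and $K=\log(2n+2)$ in general.*

**Discussion.** For regular families, meta-learning is as hard as multi-task learning on $n+1$ random tasks, up to constants. For $d(k)\le d_s+kd_t$ and $\omega=1$, Corollary 3.5 and Jensen's inequality give

$$\mathcal E\le C\left(\mathbb E\left[\sqrt{\frac{Ld_t}{m}}+\frac{d_t}{m}\right]+\sqrt{\frac{d_s\,\mathbb E[L/m]}{n+1}}+\frac{d_s}{n+1}\,\mathbb E\frac1{\min_{i\le n+1}m_i}\right).$$

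Every term decreases with the sample sizes, so there is no separate term of order $1/n$ or $1/\sqrt n$. The upper bound uses the reduction to MTL of Aliakbarpour et al. (2024).

## 5 Conclusion

We expressed the optimal rates of unbalanced multi-task learning and meta-learning through one allocation problem. The same formula covers task-centric and sample-centric risks, fast and standard rates, and tasks of different difficulty.

The results have limitations. They concern the zero-one loss and a particular improper learner, which is not computationally efficient. Unlike (1), they do not certify an arbitrary trained model. The meta-learning bounds hold in expectation. For irregular families with noise, a logarithmic gap remains between the upper and lower bounds.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
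- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. Science, 2023.
- J. Baxter. A model of inductive bias learning. JAIR, 2000.
- A. Blum. Empirical support for Winnow and weighted-majority algorithms. Machine Learning, 1997.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- R. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. Annals of Statistics, 2022.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
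- P. Long. The complexity of learning according to two models of a drifting environment. Machine Learning, 1999.
- M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. JMLR, 2018.
- H. Zakerinia, C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. NeurIPS, 2025.

## A Proofs

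### A.1 Auxiliary lemmas

For a vector $b$, write $b(I)=\sum_{i\in I}b_i$. Vector inequalities and positive parts are coordinatewise. The $\sigma_a$ are independent uniform signs. Dividing a feasible allocation by $\alpha$ shows that

$$\Psi_{\alpha\beta}\le\alpha\Psi_\beta\qquad(\alpha\ge1).\tag{2}$$

**Lemma A.1** (Dudley, 1978; van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). *If a nonempty $F\subseteq\{0,1\}^E$ has VC dimension at most $k$, then $\mathbb E\max_{v\in F}\sum_a\sigma_at_av_a\le C\sqrt k\,\|t\|_2$ for all $t\in\mathbb R^E$.*

**Lemma A.2** (Edmonds, 1970). *Let $\beta$ be nondecreasing and concave on $\{0,\dots,n\}$, with $\beta(0)=0$. Then $\mathcal P=\{b:0\le b_i\le m_i,\ b(I)\le\beta(|I|)\text{ for all }I\}$ is a polymatroid. In particular, with $\rho(I)=\max_{b\in\mathcal P}b(I)$, every vector $\lambda\ge0$ satisfies*

$$\max_{b\in\mathcal P}\langle\lambda,b\rangle=\int_0^\infty\rho(\{i:\lambda_i>t\})\,dt.$$

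**Lemma A.3.** *For a finite adapted sequence with $|X_t|\le B$, with probability at least $1-\delta$,*

$$\sum_tX_t\le\sum_t\mathbb E_{t-1}\big[X_t+X_t^2/B\big]+B\log(1/\delta).$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(B^{-1}\sum_{s\le t}(X_s-\mathbb E_{s-1}[X_s+X_s^2/B])\big)$ is a supermartingale. Apply Markov's inequality. ∎

Put $\bar d(0)=0$ and $\bar d(k)=\min_{1\le j\le n}d(j)(1+k/j)$ for $1\le k\le n$. This function is increasing and concave. Subadditivity gives $d(k)\le\lceil k/j\rceil d(j)$, so $d\le\bar d\le2d$.

From now on, $\mathcal P$ and $\rho$ refer to $\beta=\bar d$. The all-ones vector lies in $\mathcal P$, so $\rho(I)\ge|I|$. For $c\in(0,\infty)^n$ and $e\in[0,\infty)^n$, define

$$\psi_c(e)=\max_{b\in\mathcal P}\sum_ic_i\sqrt{e_ib_i},\qquad V_c=\max_{b\in\mathcal P}\langle c,b\rangle.$$

The function $\psi_c$ is nondecreasing. It is concave because the objective is jointly concave in $(e,b)$. From $\sqrt{s_ib_i}\le(s_i+b_i)/2$ we get

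$$\psi_c(\alpha r+s)\le\sqrt\alpha\,\psi_c(r)+\tfrac12\langle c,s\rangle+\tfrac12V_c\qquad(\alpha,r,s\ge0).\tag{3}$$

We index the training examples $(x_a,y_a)$ by *slots* $a\in[M]$. Slot $a$ belongs to task $i(a)$, and $c_a$ means $c_{i(a)}$. For a set $T$ of slots, $T_I$ is the part belonging to the tasks in $I$, and $T_i=T_{\{i\}}$.

**Lemma A.4.** *Let $E$ be a set of slots with $|E_i|=e_i$. Let $F\subseteq\{0,1\}^E$ be nonempty, and suppose its restriction to each $E_I$ has VC dimension at most $5\rho(I)$. Then*

$$\mathbb E\max_{v\in F}\sum_{a\in E}c_a\sigma_av_a\le C\psi_c(e).$$

*Proof.* Let $b^*$ attain $\psi_c(e)$. If $e_i>0$ then $b_i^*>0$, since otherwise a small step towards the all-ones vector would increase the objective. Put $\lambda_i=c_i\sqrt{e_i/b_i^*}$ for these tasks and $\lambda_i=0$ for the others. First-order optimality gives

$$\max_{b\in\mathcal P}\langle\lambda,b\rangle=\langle\lambda,b^*\rangle=\psi_c(e)=\sum_{i:e_i>0}\frac{c_i^2e_i}{\lambda_i}.$$

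Let $I_t=\{i:\lambda_i>t\}$. For $e_i>0$, write $c_i=\int_0^\infty(c_i/\lambda_i)\mathbf 1[i\in I_t]\,dt$. Move the maximum inside the integral and apply Lemma A.1. The expectation is then at most

$$C\int_0^\infty\Big(\rho(I_t)\sum_{i\in I_t}\frac{c_i^2e_i}{\lambda_i^2}\Big)^{1/2}dt\le C\Big(\int_0^\infty\rho(I_t)\,dt\Big)^{1/2}\Big(\sum_{i:e_i>0}\frac{c_i^2e_i}{\lambda_i}\Big)^{1/2}.$$

By Lemma A.2, the right side equals $C\psi_c(e)$. ∎

### A.2 Leave-one-out bounds

In this subsection the data and a comparator $f\in\mathcal F_n$ are fixed. None of the constructions depends on $f$.

A *rule* $p$ assigns to every $T\subseteq[M]$ and $a\in T$ a distribution $p_a^T$ over labels. This distribution may depend only on the inputs in $T$ and the labels in $T\setminus\{a\}$. Define

$$\ell_a^T=1-p_a^T(y_a),\qquad\ell_a^*=\mathbf 1[f_{i(a)}(x_a)\ne y_a],\qquad e_i(T)=\sum_{a\in T_i}\ell_a^T,\qquad r_i(T)=\sum_{a\in T_i}\ell_a^*.$$

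Let $J$ be a uniformly random subset of $T$. Exchanging $J$ and $J\cup\{a\}$ in each summand gives

$$\mathbb E\sum_{a\in T_i\setminus J}\ell_a^{J\cup\{a\}}=\mathbb E\,e_i(J).\tag{4}$$

Also, $\mathbb E\,r(J)=r(T)/2$.

**Lemma A.5** (correction). *For every rule $p$ and every $c\in(0,\infty)^n$, there is a rule $p'$ whose errors $e'$ satisfy, for all $T$ and with $\bar e=\mathbb E\,e(J)$,*

$$e'(T)\le20\,\bar e,\qquad\langle c,e'(T)-r(T)\rangle\le C\psi_c(\bar e).$$

*Proof.* Draw $J$ and put $U=T\setminus J$. For each $a\in U$, independently draw a reference label $g_a\sim p_a^{J\cup\{a\}}$. Let $E=\{a\in U:g_a\ne y_a\}$. By (4), $\mathbb E|E_i|=\bar e_i$.

Let $\mathcal G\subseteq\mathcal Y^U$ consist of the vectors that agree with one member of $\mathcal F_n$ on some set of tasks and with $g$ on the other tasks. Put $\Delta_a(h)=\mathbf 1[h_a\ne y_a]-\mathbf 1[h_a\ne g_a]$, which vanishes for $a\notin E$. Draw signs $\sigma_a$, and let $\hat h$ minimize

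$$\sum_{a\in U}c_a\Big(\mathbf 1[h_a\ne g_a]+(1+\sigma_a)\Delta_a(h)\Big)=\sum_{a\in U}c_a\mathbf 1[h_a\ne y_a]+\sum_{a\in E}c_a\sigma_a\Delta_a(h)\tag{5}$$

over $\mathcal G$, with ties broken by a fixed order on $\mathcal Y^U$.

Define $p_a'^{\,T}$ as the law of $\hat h_a$ conditional on $a\in U$ and $\sigma_a=-1$. On this event, neither $g$ nor the left side of (5) uses $y_a$. Hence $p'$ is a rule. The event has probability $1/4$, so

$$e_i'(T)=2\,\mathbb E\sum_{a\in U_i}(1-\sigma_a)\mathbf 1[\hat h_a\ne y_a].\tag{6}$$

*First claim.* Replacing $\hat h$ by $g$ on task $i$ gives another member of $\mathcal G$. Comparing the two values of (5) yields

$$|\{a\in U_i:\hat h_a\ne g_a\}|-2|E_i|\le2|E_i|.$$

So $\hat h$ makes at most $5|E_i|$ errors on $U_i$, and (6) gives $e_i'(T)\le20\bar e_i$.

*Second claim.* Given $J$ and $g$, the vector $\hat h$ is independent of the signs outside $E$. Therefore

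$$\langle c,e'(T)\rangle=2\,\mathbb E\Big[\sum_{a\in U}c_a\mathbf 1[\hat h_a\ne y_a]-\sum_{a\in E}c_a\sigma_a\mathbf 1[\hat h_a\ne y_a]\Big].$$

The value of (5) at $\hat h$ is at most its value at $f$, whose expectation is $\langle c,r(T)\rangle/2$. It follows that

$$\langle c,e'(T)-r(T)\rangle\le2\,\mathbb E\sum_{a\in E}c_a\sigma_a\Big(\mathbf 1[\hat h_a\ne g_a]-2\cdot\mathbf 1[\hat h_a\ne y_a]\Big).\tag{7}$$

Condition on $J$ and $g$, and consider error patterns with respect to either label vector, $y$ or $g$. If $\mathcal F_n$ shatters a subset of $E_I$, the numbers of its slots per task form a vector in $\mathcal P$. So the patterns of $\mathcal F_n$ on $E_I$ have VC dimension at most $\rho=\rho(I)$.

The patterns of $\mathcal G$ on $E_I$ are a union of at most $2^{|I|}\le2^\rho$ classes of VC dimension at most $\rho$. By Sauer's lemma, a shattered set of size $k\ge\rho$ satisfies $2^k\le2^\rho(\mathrm ek/\rho)^\rho$, which forces $k\le5\rho$. Lemma A.4 thus applies to both sums in (7), as $-\sigma$ has the same law as $\sigma$. Concavity of $\psi_c$ and $\mathbb E|E_i|=\bar e_i$ complete the proof. ∎

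**Lemma A.6.** *For every $c\in(0,\infty)^n$ there is a rule such that, for all $T$,*

$$\langle c,e(T)-r(T)\rangle\le C\big(\psi_c(r(T))+V_c\big),\qquad\big\langle c,(e(T)-60\,r(T))_+\big\rangle\le CV_c.$$

*Proof.* **Step 1: a constant-factor rule.** Start from a constant rule and apply Lemma A.5 repeatedly, with all weights equal to one. Fix $I\ne\emptyset$, and suppose that after $s$ applications

$$\|e(T)\|_1\le2\|r(T)\|_1+B_s\qquad\text{for all }T\subseteq[M]_I.$$

This holds with $B_0=M$. For vectors $e$ supported on $I$, Cauchy–Schwarz gives $\psi_{\mathbf 1}(e)\le\sqrt{\rho(I)\|e\|_1}$. So the total error of the next rule is at most

$$\|r(T)\|_1+C\sqrt{\rho(I)\big(\|r(T)\|_1+B_s\big)}\le\tfrac32\|r(T)\|_1+\tfrac12B_s+\tfrac12C^2\rho(I).$$

We may therefore take $B_s=2^{-s}M+C^2\rho(I)$. After $\lceil\log_2M\rceil$ applications we have one rule $p^{(1)}$ such that, for all $I$,

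$$\|e^{(1)}(T)\|_1\le2\|r(T)\|_1+C\rho(I)\qquad(T\subseteq[M]_I).\tag{8}$$

For binary labels, a bound of this form is due to Long (1999).

**Step 2: all subsets at once.** Partition the tasks into groups $G_j=\{i:2^j<c_i\le2^{j+1}\}$, $j\in\mathbb Z$. Draw $J\subseteq T$ uniformly and treat each group $G$ separately.

For every nonempty $I\subseteq G$, create a specialist of weight one. It is active on the slots $a\in T_I\setminus J$, where it predicts a draw from $(p^{(1)})_a^{J_I\cup\{a\}}$. Let $N_I$ be its number of errors. By (4) and (8),

$$\mathbb E N_I\le\|r(T_I)\|_1+C\rho(G).$$

Process $T_G\setminus J$ in increasing order, and predict a label with the largest total weight of active specialists. After a mistake, multiply the weights of the correct active specialists by $3/2$ and those of the incorrect active specialists by $1/2$. The incorrect ones have at least as much weight as the correct ones, so the total weight never increases.

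If the procedure makes $k_I$ mistakes on the tasks in $I$, then $(3/2)^{k_I}3^{-N_I}\le2^{|G|}$. Hence $k_I\le2|G|+3N_I$.

Let $p^{(2)}$ predict at $a$ with the law of this prediction conditional on $a\notin J$. This does not use $y_a$, so it defines a rule. Since $|G|\le\rho(G)$,

$$\sum_{i\in I}e_i^{(2)}(T)=2\,\mathbb E k_I\le6\sum_{i\in I}r_i(T)+C\rho(G)\qquad(I\subseteq G).$$

Choose $I=\{i\in G:e_i^{(2)}(T)>6r_i(T)\}$ and sum over the groups. We obtain

$$\big\langle c,(e^{(2)}(T)-6r(T))_+\big\rangle\le C\sum_j2^{j+1}\rho(G_j)\le4CV_c.\tag{9}$$

The last inequality follows from Lemma A.2, because $G_j\subseteq\{i:c_i>t\}$ for $2^{j-1}<t\le2^j$.

**Step 3: the final correction.** Apply Lemma A.5 to $p^{(2)}$ with weights $c$. Averaging (9) over $J$ and using convexity gives $\bar e\le3r(T)+s$ for some $s\ge0$ with $\langle c,s\rangle\le CV_c$. Both claims now follow from Lemma A.5 and (3). ∎

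### A.3 Proof of Theorem 3.2

**The learner.** Let $p$ be the rule of Lemma A.6 for $c_i=w_i/m_i$. Draw a uniform permutation $\pi$ of the slots. To $a=\pi(t)$ assign the set

$$T(a)=\begin{cases}\{\pi(1),\dots,\pi(t)\}&\text{if }t>M/2,\\ \{\pi(t),\dots,\pi(M)\}&\text{if }t\le M/2.\end{cases}$$

Let $Q_a(x)$ be $p_a^{T(a)}$, computed with $x$ in place of $x_a$. The learner returns the mixtures $Q_i=m_i^{-1}\sum_{a:i(a)=i}Q_a$. Then

$$\mathcal R^w(Q)-\mathcal R^w(f)=\sum_ac_a\big(\mathcal R_{i(a)}(Q_a)-L_{i(a)}\big).\tag{10}$$

**Heavy and light tasks.** Put $\gamma=\log(1/\delta)$, $\Gamma=\Psi_\gamma(L)$ and $\bar r_i=m_iL_i$. By (2), both $\psi_c(\bar r)$ and $V_c$ are at most $2\Psi_d(L)$. By Lagrange duality, there is a number $\lambda\ge0$ with

$$\Gamma=\lambda\gamma+\sum_i\max_{0\le b\le m_i}\Big(c_i\sqrt{\bar r_ib}+(c_i-\lambda)b\Big).$$

Call task $i$ *heavy* if $c_i\ge2\lambda$ and *light* otherwise. Put $u_i=c_i^2/(2\lambda)\le c_i$ for light tasks and $u_i=0$ for heavy ones. Substitute $b=m_i$ for heavy tasks and $b=c_i^2\bar r_i/(4\lambda^2)\le m_i$ for light tasks. This gives

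$$\lambda\gamma\le\Gamma,\qquad\sum_{i\text{ heavy}}w_i\le2\Gamma,\qquad\langle u,\bar r\rangle\le2\Gamma.\tag{11}$$

The heavy tasks contribute at most $2\Gamma$ to (10). If $\lambda=0$, all tasks are heavy and we are done. Otherwise put $B=12\lambda$ and $\gamma'=\log(5/\delta)\le4\gamma$.

**Two martingales.** Consider the positions $t>M/2$. For $a=\pi(t)$, set

$$X_t=c_a\big(\ell_a^{T(a)}-\ell_a^*\big),\qquad U_t=u_a\big(\ell_a^{T(a)}+\ell_a^*\big),\qquad Y_t=X_t+U_t$$

if $a$ belongs to a light task. Set all three to zero otherwise. For a light slot, $|Y_t|\le3c_a$ and $|Y_t|\le2c_a(\ell_a^{T(a)}+\ell_a^*)$. Thus $|Y_t|\le B$ and $Y_t^2/B\le U_t$.

First condition on $\pi$ and reveal the examples in this order. The classifier $Q_{\pi(t)}$ is determined before step $t$. So for light slots, $\mathbb E_{t-1}X_t$ is the corresponding summand of (10). Lemma A.3 applied to $-Y_t$ gives, with probability at least $1-\delta/5$,

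$$\sum_{t>M/2}\mathbb E_{t-1}X_t\le\sum_{t>M/2}Y_t+B\gamma'.\tag{12}$$

Next condition on the data and reveal $\pi(M),\pi(M-1),\dots$. Before $\pi(t)$ is revealed, the set $S_t=\{\pi(1),\dots,\pi(t)\}$ is known, and $\pi(t)$ is uniform on it. Lemma A.3 gives, with probability at least $1-\delta/5$,

$$\sum_{t>M/2}Y_t\le\sum_{t>M/2}\frac1t\sum_{i\text{ light}}\Big(c_i\big(e_i(S_t)-r_i(S_t)\big)+2u_i\big(e_i(S_t)+r_i(S_t)\big)\Big)+B\gamma'.\tag{13}$$

Let $r=r([M])$, so that $r(S_t)\le r$. Omitting the heavy tasks from $\langle c,e(S_t)-r(S_t)\rangle$ changes it by at most $2\Gamma$. By both parts of Lemma A.6 and $u\le c$, each inner sum in (13) is therefore at most

$$\Xi=C\big(\psi_c(r)+V_c+\langle u,r\rangle+\Gamma\big).$$

Since $\sum_{M/2<t\le M}1/t\le1$, these positions contribute at most $\Xi+2B\gamma'$ to the light part of (10). The positions $t\le M/2$ satisfy the same bound, by the same argument for the reversed permutation.

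**The comparator's errors.** The $r_i$ are independent binomial variables with means $\bar r_i$. Hence $\mathbb E\exp(r_i-2\bar r_i)\le1$, and $s_i=(r_i-2\bar r_i)_+$ satisfies $\mathbb E\exp(s_i)\le2$. For light tasks, Jensen's inequality gives $\mathbb E\exp(c_is_i/(2\lambda))\le2^{c_i/(2\lambda)}$. By Markov's inequality and (11), with probability at least $1-\delta/5$,

$$\langle c,s\rangle\le2\Gamma+\sum_ic_i+2\lambda\gamma'\le V_c+C\Gamma.$$

Now $r\le2\bar r+s$, so (3) and (11) give $\Xi\le C(\Psi_d(L)+\Gamma)$. Also $B\gamma'\le C\Gamma$. A union bound over the five events completes the proof. ∎

### A.4 Proof of Theorem 3.3

We use the methods of Assouad and Le Cam (see Tsybakov, 2009). The affinity $\operatorname{aff}(P,P')=\sum\sqrt{PP'}$ is multiplicative over products, and $\sum\min\{P,P'\}\ge\operatorname{aff}(P,P')^2/2$. Put

$$\tau_i(b)=\min\{1,b/m_i\},\qquad\phi_i(b)=\sqrt{L_i\tau_i(b)}+\tau_i(b).$$

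The function $\phi_i$ is nondecreasing and concave, with $\phi_i(0)=0$ and $\phi_i\le2$.

**The hard tasks.** Take a shattered table. Declare one entry of each nonempty row its *anchor*, and call the other entries *free*. For every labeling $v$ of the free entries, some $H_v\in\mathbb H$ contains, for each row, a classifier that realizes $v$ on that row and labels the anchor $0$.

Given a nonempty set $Z_i$ of free entries from one row and a number $b\ge0$, put

$$\eta_i=L_i/8,\qquad\theta_i=\tau_i(b)/8,\qquad\alpha_i=(\sqrt{\eta_i}+\sqrt{\theta_i})^2.$$

For each $\xi\in Z_i$, the distribution $D_i$ gives mass $\alpha_i/|Z_i|$ to $(\xi,v_\xi)$ and mass $\eta_i/|Z_i|$ to $(\xi,1-v_\xi)$. The remaining mass, at least $3/8$, goes to the row's anchor with label $0$. If $Z_i$ is empty, we put all mass on an anchor with label $0$, and set $\alpha_i=\eta_i=0$.

In either case, $H_v$ contains a Bayes classifier with risk at most $L_i$. For nonempty $Z_i$, the excess risk of $Q_i$ is at least

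$$\frac{\alpha_i-\eta_i}{|Z_i|}\sum_{\xi\in Z_i}Q_i(\xi)(1-v_\xi),\qquad\text{where }\ \alpha_i-\eta_i\ge\phi_i(b)/8.\tag{14}$$

Here $Q_i(\xi)(y)$ is the probability of predicting $y$ at $\xi$. Flipping $v_\xi$ for one $\xi\in Z_i$ gives a distribution whose affinity with $D_i$ is $1-\theta_i/|Z_i|$.

Let $X$ be the $w$-weighted sum of the expressions (14). Then $0\le X\le S$, where $S=\sum_iw_i(\alpha_i-\eta_i)$.

**The confidence term.** Let $(b_i)$ attain $\Psi_{\log(1/\delta)}(L)$. Give every task the same singleton $Z_i=\{\xi\}$, with $b=b_i$. The laws of the data for the two values of $v_\xi$ have affinity

$$\prod_i\Big(1-\frac{b_i}{8m_i}\Big)^{m_i}\ge\exp\Big(-\frac14\sum_ib_i\Big)\ge\delta^{1/4}.$$

For any output $Q$, the two corresponding values of $X$ sum to $S$. So under one of the two laws, $X\ge S/2\ge\Psi_{\log(1/\delta)}(L)/16$ with probability at least $\sqrt\delta/4\ge\delta$.

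**The dimension term.** Now let the $Z_i$ be disjoint sets of entries, use $b=|Z_i|$, and draw $v$ uniformly. Flipping one $v_\xi$ affects at most one task, and the two laws of the data have affinity at least $7/8$. So each $\xi\in Z_i$ is misclassified by $Q_i$ with probability at least $(7/8)^2/4\ge1/6$. Consequently,

$$\mathbb E X\ge\frac S6,\qquad\Pr\Big(X\ge\frac S{12}\Big)\ge\frac1{11},\qquad S\ge\frac18\sum_iw_i\phi_i(|Z_i|).\tag{15}$$

Each of the first two inequalities also holds for some fixed $v$. It remains to find sets with $\sum_iw_i\phi_i(|Z_i|)\ge\Psi_d(L)/(CK)$. Let $b$ attain $\Psi_d(L)$, and order the tasks so that $b_1\ge\dots\ge b_n$.

*Regular families.* Use the table from the definition of regularity. Let $F(k)$ be the number of free entries in its first $k$ rows. Then $F(k)\ge d(k)/(2\kappa)$, and every row has a free entry. Put $z_i=1+\lfloor b_i/(6\kappa)\rfloor$. We claim that

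$$\sum_{i\le k}(2z_i-1)\le F(k)\qquad(k\le n).\tag{16}$$

On the initial segment where $b_i\ge6\kappa$, we have $2z_i-1\le b_i/(2\kappa)$, which proves (16) there. Each later index adds one to the left side and at least one to the right side.

Choose $Z_1,Z_2,\dots$ in order, taking $z_k$ unused free entries from any row that has enough. If this failed at step $k$, then

$$F(k)\le\sum_{i<k}z_i+k(z_k-1)<\sum_{i\le k}(2z_i-1),$$

contradicting (16). Since $z_i\ge b_i/(6\kappa)$, concavity gives $\sum_iw_i\phi_i(z_i)\ge\Psi_d(L)/(6\kappa)$.

*General families.* Split the tasks into blocks $\{i:k\le i<2k\}$, where $k\le n$ is a power of two. Within such a block, $b_i\le d(k)/k$.

Take a shattered table with $k$ rows and $d(k)$ entries, and put $z=\lfloor d(k)/(2k)\rfloor\ge d(k)/(4k)$. Cut the free entries of each row into sets of size $z$. At most $z$ entries per row are lost, including the anchor. So we obtain at least $(d(k)-kz)/z\ge k$ sets. Assign them to the tasks of the block, and give the other tasks empty sets. This achieves at least a quarter of the block's contribution to $\Psi_d(L)$.

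There are at most $C\log(2n)$ blocks, which proves the second case. For task-centric weights, the indices $i\le n\Psi_d(L)/4$ contribute at most $\Psi_d(L)/2$. The other indices meet at most $2+\log_2(4/\Psi_d(L))$ blocks, which proves the third case.

Choosing the construction for the larger of the two terms completes the proof. ∎

### A.5 Proofs of Lemma 3.4 and Corollary 3.5

*Proof of Lemma 3.4.* (a) Aliakbarpour et al. (2024) show that $d(k)=k(N+1)$ for $k\le s$ and $d(k)\le Cs(N+k)$ for $k>s$. Let each of the first $\min\{s,n\}$ rows consist of the origin and all standard basis vectors. Let every further row consist of the origin and the first $s$ basis vectors.

Given a labeling, choose the $j$-th coordinate of the linear map so that a threshold on it strictly separates row $j$, for $j\le\min\{s,n\}$. A small perturbation preserves this and makes the images of the first $s$ basis vectors linearly independent. Affine heads then realize the labels of all further rows. So the table is shattered. Its first $k$ rows have $k(N+1)$ entries for $k\le s$, and at least $\max\{sN,sk\}$ entries otherwise.

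(b) Put $q_j=\lceil\bar d(j)-\bar d(j-1)\rceil+1$. These numbers are nonincreasing and at least two, and $d(k)\le q([k])\le4d(k)$. Take disjoint sets $\mathcal X_j$ of size $q_j$. For each labeling $v$ of their union, let $H_v=\{v\mathbf 1_{\mathcal X_j}:j\le n\}$. The table with rows $\mathcal X_j$ is shattered, so $d'(k)\ge q([k])$.

Conversely, each row of a shattered table can be labeled with all ones, so it lies within one $\mathcal X_j$. Suppose two rows of length at least two share a point. Label that point $0$ in the second row, and label all other entries $1$. Both rows would need the same classifier $v\mathbf 1_{\mathcal X_j}$, which is impossible. Hence such rows are disjoint, and $d'(k)\le q([k])+k\le\frac32q([k])$. ∎

*Proof of Corollary 3.5.* The subset constraints for $\beta$ say that $\sum_i(b_i-d_t)_+\le d_s$. Split each $b_i$ into $\min\{b_i,d_t\}$ and the remainder. The first part contributes at most the first sum. For any $b'\ge0$ with $\sum_ib_i'\le t$, Cauchy–Schwarz gives

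$$\sum_iw_i\sqrt{\frac{L_ib_i'}{m_i}}\le\sqrt{t\sum_i\frac{w_i^2L_i}{m_i}},\qquad\text{and also}\qquad\sum_i\frac{w_ib_i'}{m_i}\le t\max_i\frac{w_i}{m_i}.$$

Use $t=d_s$ and $t=\log(1/\delta)$. If $m_{\min}\ge\max\{\Delta,d_t\}$, then $b\equiv d_t$ is feasible, and each of these inequalities is attained by a feasible vector. ∎

### A.6 Proof of Theorem 4.1

*Upper bound.* The algorithm $A$ inserts the new dataset at a uniformly random position among the training datasets. It runs the learner of Theorem 3.2 with $w_i=\omega(m_i)/(n+1)$ and returns the classifier for that position. The resulting list of tasks is i.i.d. and independent of the position. Hence

$$\mathcal E=\mathbb E\big[\mathcal R^w(Q)-\mathcal R^w(h_1,\dots,h_{n+1})\big].$$

Condition on the tasks. The comparator lies in $\mathcal F_{n+1}$, and $\Psi_d$ is nondecreasing in $L$. By (2) and $d\ge1$, we have $\Psi_\gamma\le\max\{1,\gamma\}\Psi_d$. Integrating the tail bound of Theorem 3.2 therefore gives a conditional expected excess risk of at most $C\Psi_d(L)$.

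*Lower bound.* For each list of $n+1$ pairs $(m_i,L_i)$, Section A.4 provides disjoint sets $Z_i$. We can use one table for all lists. For a regular family, it is the table from the definition. For a general family, it is the table of the block with the largest expected contribution. In both cases,

$$\mathbb E\sum_iw_i\phi_i(|Z_i|)\ge\overline\Psi/(CK).$$

For a labeling $v$, define an environment as follows. Draw a fresh list from $\nu^{n+1}$ and a uniform index $i$, and return the $i$-th hard task for that list. This environment has type $\nu$, with $H=H_v$.

By disjointness, a fixed free entry belongs to the set of a drawn task with probability at most $1/(n+1)$. So each entry in the new task's set avoids the sets of all $n$ training tasks with probability at least $1/\mathrm e$.

Draw $v$ uniformly, and condition on all lists and indices, which are independent of $v$. Flipping the label of such an entry affects only the new task's dataset. As in Section A.4, the entry is misclassified with probability at least $1/6$. By (14), the average of $\mathcal E$ over $v$ is at least

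$$\frac1{48\,\mathrm e}\,\mathbb E\sum_iw_i\phi_i(|Z_i|).$$

Some $v$ attains at least this value. ∎

### A.7 Proof of Proposition 3.1

(a) We weight the one-inclusion graph of Haussler et al. (1994), and count its edges by a rank argument as in Pabbaraju (2026). Let $F\subseteq\{0,1\}^M$ be the set of labelings of the training inputs by $\mathcal F$. Join two labelings by an edge of weight $c_a=w_{i(a)}/m_{i(a)}$ if they differ only at slot $a$.

Fix a nonempty $U\subseteq F$. If a set $S$ of slots is not shattered, the indicator of a missing pattern vanishes on $U$. Expanding this indicator expresses the monomial $\prod_{a\in S}v_a$ through monomials of lower degree. So the real functions on $U$ have a basis of $|U|$ monomials over shattered sets.

Suppose $U$ has $N_a$ edges in direction $a$. Deleting coordinate $a$ leaves $|U|-N_a$ distinct vectors, so at most that many basis monomials avoid $a$. Hence at least $N_a$ of them contain $a$, and $\sum_ac_aN_a\le W|U|$.

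By the max-flow min-cut theorem, the weight of each edge of $F$ can be split between its endpoints so that every vertex receives at most $W$. To predict slot $a$ from the other labels, choose each endpoint of the corresponding edge with probability equal to the fraction assigned to the other endpoint. If only one labeling is consistent, use it. On realizable data, this rule has $\sum_ac_a\ell_a^{[M]}\le W$. Form $Q$ as in Section A.3, with $T(a)=[M]$. Then

$$\mathbb E\,\mathcal R^w(Q)=\mathbb E\sum_ac_a\ell_a^{[M]}\le W.$$

For the lower bound, let $b$ attain $W$ and apply (15) with $L=0$ twice. The first application uses $|Z_i|=(b_i-1)_+$. The second uses $|Z_i|\ge1$ for all $i$, which the cutting argument provides with $k=n$. Since $b_i\le(b_i-1)_++1$, one of them gives expected risk at least $W/C$.

(b) Let $\mathcal X_1=[n^2]$. Let $B_i$ be the set of all labelings of the disjoint union of $\mathcal X_1,\dots,\mathcal X_i$, and let $\mathcal X_{i+1}=[n]^{B_i}$. Put $m_i=|\mathcal X_i|\ge n^2$. The class $\mathcal F$ consists of all tuples of functions $f_i:\mathcal X_i\to\{0,1\}$, extended by zero, such that

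$$f_{i+1}(x)=0\quad\text{whenever the coordinate of }x\text{ indexed by }(f_1,\dots,f_i)\text{ equals }1.$$

Consider a shattered table with row lengths $b_i$. If all $b_i<m_i/n$, its weight $\frac1n\sum_ib_i/m_i$ is at most $1/n$. Otherwise, let $j$ be the last index with $b_j\ge m_j/n$. Row $j$ contributes at most $1/n$, and so do all later rows together.

Suppose $j>1$ and the earlier rows have $k$ entries. Then at least $2^k$ prefixes $(f_1,\dots,f_{j-1})$ allow all of row $j$ to be labeled $1$. Every point of that row differs from $1$ in the corresponding $2^k$ coordinates. Thus $1/n\le(1-1/n)^{2^k}$, which gives $k\le n\log n\le n^2$. The earlier rows therefore contribute at most $1/n$, and $W\le3/n$.

Finally, let $D_i$ be uniform on $\mathcal X_i$, with labels given by independent, uniformly random functions $v_i$. Define $f_1,f_2,\dots$ in order, changing $v_i$ to zero wherever the constraint requires it. This changes at most a $1/n$ fraction of each $\mathcal X_i$, so $\mathcal R_i(f_i)\le1/n$. A test point of task $i$ is absent from the training set with probability $(1-1/m_i)^{m_i}\ge1/4$, and its label is then independent of the data. Every learner therefore has risk at least $1/8$ on average over $v$, and hence for some $v$. ∎
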